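# Sign-Pattern Dichotomy for Integer Linear Systems with Fault-Tolerant Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study rational systems $Ax\ge b$ over $D^n$, where $D=\{0,1,\dots,d-1\}$, that are promised to have an *$r$-tolerant* solution, i.e., one that remains a solution when any $r$ of its coordinates are changed within $D$. The task is to find an ordinary solution. For $r=0$, Kimura and Makino showed that a complexity index $\eta$ of the sign pattern of $A$ gives a trichotomy, with a weakly NP-hard class at $\eta=1$.

We show that for every $r\ge1$ the threshold moves to $r+1$ and the middle class disappears. Namely, for any value $\gamma$ taken by the index, the problem for the systems of index $\gamma$ is

- solvable in time polynomial in the binary input length, if $\gamma\le r+1$,
- strongly NP-hard, if $\gamma>r+1$.

The hardness holds already for the Boolean systems modelled on any one fixed sign pattern of index greater than $r+1$. Consequently, for the systems modelled on a pattern of index $\eta>1$, the largest tolerance can be approximated from below with additive error $\lceil\eta\rceil-1$ in polynomial time, and this is best possible unless P = NP.

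**Keywords:** Integer linear system, Sign pattern, Complexity index, Fault tolerance, Promise problem

## 1. Introduction

**Integer linear systems and their complexity index**

An instance $I=(A,b,d)$ of the problem ILS consists of $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$ and an integer $d\ge2$, all written in binary. A solution is a vector $x\in D^n$ with $Ax\ge b$, where $D=\{0,1,\dots,d-1\}$. Extending the index of Boros, Crama, Hammer and Saks [6] for SAT, Kimura and Makino [17] defined

$$\eta(I)=\min_{\alpha\in[0,1]^n}\ \max_{1\le i\le m}\Big(\sum_{j:\,a_{ij}>0}\alpha_j+\sum_{j:\,a_{ij}<0}(1-\alpha_j)\Big).\tag{1}$$

Only the sign pattern $S$ of $A$ enters (1), so we also write $\eta(S)$. They proved that ILS is solvable in linear time for $\eta<1$, is weakly NP-hard and pseudo-polynomially solvable for $\eta=1$, and is strongly NP-hard for $\eta>1$. The middle class inherits its hardness from two-variable-per-inequality (TVPI) systems [19]. The value 1 is also the threshold for the reconfiguration of solutions [18].

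These results treat all constant values above 1 alike. We ask what such a value measures. In particular, does the trichotomy recur at $\eta=2,3,\dots$ for some natural problem?

**Fault-tolerant solutions**

For an integer $r\ge0$, we call $y\in D^n$ an *$r$-tolerant solution* if every vector in $D^n$ that differs from $y$ in at most $r$ coordinates is a solution. For SAT, this is the case of the supermodels of [16] in which no repair is allowed.

The problem $\mathrm{ILS}_r$ is to output a solution or to report correctly that no $r$-tolerant solution exists. If both answers are correct, either is accepted. Thus $\mathrm{ILS}_0$ is ILS. We say that $\mathrm{ILS}_r$ is NP-hard on a class if it is NP-hard to distinguish its instances that have an $r$-tolerant solution from its infeasible ones. We write $\mathrm{ILS}_r(\gamma)$ for the restriction to the instances of index $\gamma$.

**Main results obtained in this paper**

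The index turns out to measure how much tolerance is needed to make a system tractable. The threshold recurs at every integer, but the middle class does not.

**Theorem 1.** *Let $r\ge1$ be an integer, and let $\gamma$ be the index of some instance.*

1. *$\mathrm{ILS}_r(\gamma)$ is solvable in polynomial time, if $\gamma\le r+1$.*
2. *$\mathrm{ILS}_r(\gamma)$ is strongly NP-hard, if $\gamma>r+1$.*

For example, suppose that every row has at most four nonzero elements, or that every row has at most two positive elements. Then $\eta\le2$, so a solution can be found in polynomial time whenever some solution survives a single fault. This holds however large $d$ and the coefficients are. The analogous statement for $r=0$ concerns TVPI and Horn systems, and is false unless P = NP.

Both parts of Theorem 1 follow from stronger results. The first is uniform in $r$ and preserves any surplus tolerance.

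**Theorem 2.** *There is a deterministic polynomial-time algorithm that, given an instance $I$ and integers $r\ge1$ and $s\ge0$ with $\eta(I)\le r+1$, outputs an $s$-tolerant solution or reports correctly that no $(s+r)$-tolerant solution exists.*

The second shows that the index is the exact threshold for each sign pattern separately. We say that a system is *modelled on* a sign pattern $S$ if its variables can be coloured by the columns of $S$ so that each inequality has the following two properties. Its variables have distinct colours, and there is a row of $S$ in which each of these colours has the sign of the corresponding coefficient. Such a system has index at most $\eta(S)$, as we see by giving each variable the value $\alpha_j$ of its colour.

**Theorem 3.** *Fix an integer $r\ge0$ and a sign pattern $S$ with $\eta(S)>r+1$. Then $\mathrm{ILS}_r$ is strongly NP-hard on the systems modelled on $S$, even if $d=2$ and $A\in\{0,\pm1\}^{m\times n}$.*

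Let $\tau(I)$ be the largest $r\le n$ for which $I$ has an $r$-tolerant solution, and let $\tau(I)=-1$ if $I$ is infeasible.

**Corollary 1.** *Fix a sign pattern $S$ with $\eta(S)>1$, and let $\rho=\lceil\eta(S)\rceil-1$. For the systems $I$ modelled on $S$, an integer $t$ with $\tau(I)-\rho\le t\le\tau(I)$ can be computed in polynomial time. The same task with $\rho-1$ in place of $\rho$ is NP-hard.*

The closest earlier result is due to Austrin, Guruswami and Håstad [2]. They consider $k$-CNFs that have an assignment with at least $g$ true literals in each clause. A satisfying assignment can then be found in polynomial time if $k\le2g$, and the task is NP-hard otherwise. This corresponds to $d=2$, $r=g-1$ and $\alpha_j=1/2$ for all $j$. Brandts, Wrochna and Živný [10] extended their result to clauses over fixed finite domains, and general relaxation algorithms for promise constraint satisfaction appear in [7, 9]. These algorithms treat the domain explicitly, so they give at best pseudo-polynomial bounds for integer linear systems. The main point of this paper is that Theorem 2 is polynomial in $\log d$, even on the boundary $\eta=r+1$.

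On the hardness side, a dichotomy is known for symmetric Boolean promise problems [7, 14]. For ordered ones, a dichotomy is known under the Rich 2-to-1 Conjecture [8]. See [3, 5] for more recent work. These classifications allow any variable in any position of a constraint. In Theorem 3, each position accepts only one colour, and no conjecture is assumed.

Section 2 fixes notation and states two known results. Section 3 proves Theorem 2, and Section 4 proves the remaining results. Section 5 shows that Theorem 2 depends on the linear form of the constraints.

## 2. Preliminaries

The *literals* are the $2n$ functions $x_j$ and $\bar x_j=d-1-x_j$. We write $\ell(x)$ for the value of a literal $\ell$ at $x$, and $\bar\ell$ for its complement. Let $L_i$ consist of the literals $x_j$ with $a_{ij}>0$ and $\bar x_j$ with $a_{ij}<0$. The $i$th inequality can be rewritten as

$$\sum_{\ell\in L_i}c_{i\ell}\,\ell(x)\ge\beta_i\qquad\text{with all }c_{i\ell}>0.$$

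The worst change of a variable sets its literal to 0. Hence $y$ is $r$-tolerant if and only if

$$\sum_{\ell\in L_i\setminus R}c_{i\ell}\,\ell(y)\ge\beta_i\qquad\text{for all $i$ and all $R\subseteq L_i$ with }|R|\le r.\tag{2}$$

This can be tested by deleting the largest terms of each row.

A *weighting* assigns $\alpha_\ell\in[0,1]$ to each literal so that $\alpha_\ell+\alpha_{\bar\ell}=1$. By (1), the index is the minimum of $\max_i\sum_{\ell\in L_i}\alpha_\ell$ over all weightings. An optimal weighting can be computed by linear programming.

The following two results are used only in Section 4. A *layered label cover* instance consists of disjoint vertex sets $V_0,\dots,V_e$, a finite label set $\Omega$, and constraints. A constraint joins some $u\in V_i$ to some $u'\in V_{i'}$ with $i<i'$, and carries a map $\pi:\Omega\to\Omega$. A labelling $\phi$ satisfies it if $\pi(\phi(u))=\phi(u')$. A *chain* consists of one vertex from each layer, any two of which are joined by a constraint. It is *weakly satisfied* if at least one of these constraints is satisfied.

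**Theorem 4** ([10, Theorem 4.1], based on [12]). *For every $e\ge1$ and $\varepsilon>0$, there is a label set $\Omega$ for which it is NP-hard to distinguish the instances in which all constraints can be satisfied from those in which no labelling weakly satisfies an $\varepsilon$-fraction of the chains.*

We write $\Pr_p$ for probability over a random subset that contains each element independently with probability $p$. A function $h:2^\Omega\to\{0,1\}$ is *monotone* if $X\subseteq Y$ implies $h(X)\le h(Y)$.

**Lemma 1** ([15, 21]). *For all $\lambda,\zeta>0$, there is a positive integer $C$ with the following property. For every finite $\Omega$, every monotone $h:2^\Omega\to\{0,1\}$ and every interval of length $\lambda$ in $[\lambda,1-\lambda]$, there are a number $p$ in the interval and a Boolean function $h'$ depending on at most $C$ elements such that $\Pr_p[h\ne h']\le\zeta$.*

Indeed, Russo's formula and the mean value theorem give a $p$ at which the total influence of $h$ is at most $1/\lambda$. Friedgut's junta theorem then applies. This combination is familiar from [13].

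## 3. Integer linear systems with index at most $r+1$

In this section, we prove Theorem 2. We may assume $r\le n$, since replacing a larger $r$ by $n$ preserves both the hypothesis and the task.

We first describe the idea. If $x$ violates an inequality, then an $r$-tolerant solution exceeds $x$ in at least $r+1$ of its literals. On the other hand, if $x$ is a suitable quantile of a distribution, then a random point exceeds $x$ in at most $\eta$ of these literals on average. A gap between the two numbers lets us shift probability towards the tolerant solutions by multiplicative updates [1], as in noisy binary search [11].

For $\eta=r+1$ there is no gap. We create one by showing that one coordinate of the comparison can be moved to a coarse grid, and by keeping the distribution away from equality at all grid points.

Partition $D$ from left to right into intervals of the form $[u,\lfloor(1+1/n)u\rfloor]\cap D$, starting with $u=0$. Take the common refinement of this partition and its image under $v\mapsto d-1-v$, and call its parts *cells*. The number of cells is $N=O(n\log d)$, and they are permuted by $v\mapsto d-1-v$. The largest element $\operatorname{top}(v)$ of the cell containing $v$ satisfies

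$$\operatorname{top}(v)\le(1+1/n)v\le2v.\tag{3}$$

A *box* is a product $B=B_1\times\dots\times B_n$ of nonempty intervals, each of which is a union of cells. For a literal $\ell$, let $B^\ell$ be the sub-box on which $\ell$ lies in the highest cell that it reaches on $B$. Note that $B\setminus B^\ell$ is a box or is empty.

**Lemma 2.** *Let $r\ge1$, and let $L$ be a set of literals of distinct variables. Suppose that $x\in B$ violates $\sum_{\ell\in L}c_\ell\,\ell\ge\beta$, where all $c_\ell>0$, and that $y\in B$ is $r$-tolerant for this inequality. Put $L'=\{\ell\in L:x\notin B^\ell\}$. Then the following hold.*

*(i) $L'\ne\emptyset$.*

*(ii) Let $\ell^*$ minimize $c_\ell\,\ell(x)$ over $L'$. Put $t_{\ell^*}=\operatorname{top}(\ell^*(x))$, and $t_\ell=\ell(x)$ for the other $\ell\in L$. Then $\ell(y)>t_\ell$ for at least $r+1$ literals $\ell\in L$.*

**Proof.** (i): Suppose that $\ell(y)\le\operatorname{top}(\ell(x))$ for all $\ell\in L$. The sum $\sum_{\ell\in L}c_\ell\,\ell(y)$ has at most $n$ terms. By (3), deleting a largest term, if there is one, leaves at most

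$$(1-1/n)(1+1/n)\sum_{\ell\in L}c_\ell\,\ell(x)<\beta.$$

This contradicts (2), since $r\ge1$. Hence some $\ell'\in L$ has $\ell'(y)>\operatorname{top}(\ell'(x))$. As $y\in B$, we have $\ell'\in L'$.

(ii): Let $R=\{\ell\in L:\ell(y)>t_\ell\}$, and note that $\ell'\in R$. By (3) and the choice of $\ell^*$,

$$\begin{aligned}\sum_{\ell\in L\setminus R}c_\ell\,\ell(y)&\le\sum_{\ell\in L\setminus R}c_\ell\,\ell(x)+c_{\ell^*}\ell^*(x)\\&\le\sum_{\ell\in L\setminus R}c_\ell\,\ell(x)+c_{\ell'}\ell'(x)\ \le\ \sum_{\ell\in L}c_\ell\,\ell(x)\ <\ \beta.\end{aligned}$$

Thus (2) gives $|R|\ge r+1$. ∎

The numbers $t_\ell$ do not depend on $y$. To keep a distribution away from equality, we use the next lemma. It is a quantitative form of the device, used in [7], of mixing fractional solutions so as to avoid the rounding threshold.

**Lemma 3.** *Given $F\ge1$ rational vectors in $[-1,1]^Q$, each having an entry of absolute value at least $1/2$, we can compute in polynomial time a probability vector $\xi\in\mathbb Q^Q$ such that $|\xi\cdot w|\ge1/(8FQ)$ for every given vector $w$.*

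**Proof.** Put $G=8F$. Obtain $\tilde w$ from $w$ by rounding each entry to a nearest multiple of $1/(GQ)$. Since $1/2$ is such a multiple, $\tilde w$ still has an entry of absolute value at least $1/2$. For $z\in\{1,\dots,G\}^Q$, we have $|z\cdot w-z\cdot\tilde w|\le1/2$.

Choose $z$ uniformly at random. Once all coordinates except that of the large entry are fixed, at most six values of the remaining one give $|z\cdot\tilde w|<3/2$. The expected number of vectors with $|z\cdot\tilde w|<3/2$ is therefore at most $6F/G<1$.

Fix the coordinates of $z$ one at a time without increasing this conditional expectation. The expectations can be computed exactly by dynamic programming, because $GQ\,z\cdot\tilde w$ is a sum of independent integers whose partial sums have absolute value at most $(GQ)^2$. The resulting $z$ satisfies $|z\cdot w|\ge1$ for all $w$, and we take $\xi=z/\sum_i z_i$. ∎

A *cut* of $B$ is a pair $(\ell,\operatorname{top}(\ell(x)))$ with $x\in B\setminus B^\ell$. There are at most $2nN$ cuts. Put

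$$\delta=\frac1{32n^2N},\qquad\theta=\frac{\delta}{r+1},\qquad U=\frac{2(r+1)n\lceil\log_2d\rceil}{\delta^2}.$$

Suppose that for each literal $\kappa$ we have a probability distribution $\mu_\kappa$ on $B^\kappa$. For a cut $(\ell,v)$, consider the vector with the $2n$ entries $\mu_\kappa(\ell>v)-\alpha_\ell$. Its entry for $\kappa=\ell$ is $1-\alpha_\ell$, and its entry for $\kappa=\bar\ell$ is $-\alpha_\ell$. One of these has absolute value at least $1/2$. Hence Lemma 3 gives a convex combination $\mu$ of the $\mu_\kappa$ such that

$$|\mu(\ell>v)-\alpha_\ell|\ge\delta\qquad\text{for every cut }(\ell,v).\tag{4}$$

If there is no cut, any convex combination satisfies (4). We can now state the algorithm, in which "none" means that no $(s+r)$-tolerant solution exists.

**Algorithm SOLVE-TOLERANT**

1. Compute an optimal weighting $\alpha$, and set $B:=D^n$.
2. If $B=\emptyset$, output "none" and halt. Otherwise, for each literal $\kappa$, let $\mu_\kappa$ be uniform on $B^\kappa$, and set $u_\kappa:=0$.
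3. Compute a convex combination $\mu$ of the $\mu_\kappa$ that satisfies (4).
4. For each $j$, let $x_j$ be the least $v\in B_j$ with $\mu(\{y:y_j>v\})\le\alpha_j$, where $\alpha_j$ is the weight of the $j$th positive literal.
5. If $x$ is $s$-tolerant, output $x$ and halt. Otherwise, find $i$ and $L\subseteq L_i$ with $|L_i\setminus L|\le s$ and $\sum_{\ell\in L}c_{i\ell}\,\ell(x)<\beta_i$.
6. If $x\in B^\ell$ for all $\ell\in L$, output "none" and halt. Otherwise, compute $\ell^*$ and $t_\ell$ $(\ell\in L)$ as in Lemma 2.
7. Choose $\kappa$ with $\sum_{\ell\in L}\mu_\kappa(\ell>t_\ell)\le r+1-\delta$.
8. Multiply each $\mu_\kappa(y)$ by $(1+\theta)^{|\{\ell\in L:\,\ell(y)>t_\ell\}|}$, normalize $\mu_\kappa$, and set $u_\kappa:=u_\kappa+1$.
9. If $u_\kappa<U$, go to Step 3. Otherwise, set $B:=B\setminus B^\kappa$ and go to Step 2.

**Lemma 4.** *If $r\ge1$ and $\eta(I)\le r+1$, then Step 7 can always be executed, and the output of Algorithm SOLVE-TOLERANT is correct.*

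**Proof.** Step 4 ensures that $\mu(\{y:y_j>x_j\})\le\alpha_j$. By the minimality of $x_j$, it also ensures that $\mu(\{y:y_j<x_j\})\le1-\alpha_j$. Hence $\mu(\ell>t_\ell)\le\alpha_\ell$ for all $\ell\in L$. Since $(\ell^*,t_{\ell^*})$ is a cut, (4) improves the bound for $\ell^*$ by $\delta$. Thus

$$\sum_{\ell\in L}\mu(\ell>t_\ell)\le\sum_{\ell\in L}\alpha_\ell-\delta\le r+1-\delta,$$

and some $\mu_\kappa$ satisfies the same bound.

Let $y$ be an $(s+r)$-tolerant solution. By (2), it is $r$-tolerant for every inequality found in Step 5. We show that $y$ never leaves $B$. Suppose that $y\in B^\kappa$, and consider an update of $\mu_\kappa$. This is always a product distribution, and the literals in $L$ have distinct variables. The normalizing constant in Step 8 is therefore

$$\prod_{\ell\in L}\big(1+\theta\,\mu_\kappa(\ell>t_\ell)\big)\le\exp\big(\theta(r+1-\delta)\big).$$

By Lemma 2 (ii), the weight of $y$ is multiplied by at least $(1+\theta)^{r+1}\ge\exp\big((r+1)(\theta-\theta^2/2)\big)$. Hence $\mu_\kappa(y)$ grows by a factor of at least

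$$\exp\Big(\theta\delta-\frac{(r+1)\theta^2}2\Big)=\exp\Big(\frac{\delta^2}{2(r+1)}\Big).$$

After Step 2 we have $\mu_\kappa(y)\ge d^{-n}$, so $U$ updates would give $\mu_\kappa(y)>1$. Thus Step 9 never removes $y$. It follows that Step 2 does not output "none", and by Lemma 2 (i), neither does Step 6. ∎

**Lemma 5.** *Algorithm SOLVE-TOLERANT runs in polynomial time.*

**Proof.** Each change of $B$ removes a cell from some $B_j$, so there are at most $nN$ changes. While $B$ is fixed, Step 8 is executed at most $2nU$ times. The numbers $N$, $U$ and $1/\theta$ are integers bounded by a polynomial in $n$ and $\log d$.

We store each $\mu_\kappa$ by its $n$ factors. A factor is proportional to $(1+\theta)^{e(v)}$ on an interval, where $e$ is a step function with at most $U$ jumps and with values in $\{0,\dots,U\}$. The probability of any interval is thus a rational number of polynomial length that can be computed in polynomial time. Step 3 is polynomial by Lemma 3, Step 4 by binary search, and Step 5 by (2). The other steps are immediate. ∎

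Lemmas 4 and 5 prove Theorem 2.

## 4. Integer linear systems with index greater than $r+1$

Throughout this section, $S$ is a fixed sign pattern with $k$ columns, and $g=r+1<\eta(S)$. The literals and the sets $L_i$ are those of $S$.

We use the standard long-code reduction from label cover. Its soundness requires us to extract a weighting from an arbitrary family of Boolean functions, one for each literal, so that the hypothesis $\eta(S)>g$ can be applied.

### 4.1. A weight for monotone functions

Let $h$ be a monotone Boolean function on the subsets of a linearly ordered finite set $\Omega$. If $\Omega=\emptyset$, put $\nu(h)=1-h(\emptyset)$. Otherwise, let $\omega$ be the first element, and define $h_0(X)=h(X)$ and $h_1(X)=h(X\cup\{\omega\})$ for $X\subseteq\Omega\setminus\{\omega\}$. Put

$$\Delta(h)=\nu(h_0)-\nu(h_1),\qquad\nu(h)=\frac{\nu(h_0)}{1+\Delta(h)}.$$

This is the recursion for the poorman bidding games of Lazarus et al. [20]. Related games are used in [4] for fair division with unequal entitlements. The *dual* of $h$ is $h^*(X)=1-h(\Omega\setminus X)$.

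**Lemma 6.** *The number $\nu(h)$ is well defined and lies in $[0,1]$. For every $p\in[0,1]$, the following hold, where $\Omega\neq\emptyset$ in (i) and (ii).*

*(i) $\nu(h_1)\le\nu(h)\le\nu(h_0)$.*

*(ii) $(1-p)\nu(h_0)+p\,\nu(h_1)=\nu(h)+(\nu(h)-p)\Delta(h)$.*

*(iii) $\nu(h^*)=1-\nu(h)$.*

*(iv) $\Pr_p[h=0]\ge\nu(h)-p$.*

**Proof.** We use induction on $|\Omega|$, proving also that $h\le h'$ implies $\nu(h)\ge\nu(h')$. The case $\Omega=\emptyset$ is clear.

On the region $0\le b\le a\le1$, the function $a/(1+a-b)$ lies in $[b,a]$ and is nondecreasing in both arguments. Since $h_0\le h_1$, this gives well-definedness, (i), and the additional claim. The identity $\nu(h_0)=\nu(h)(1+\Delta(h))$ gives (ii).

Since $(h^*)_0=(h_1)^*$ and $(h^*)_1=(h_0)^*$, we have $\nu(h^*)=(1-\nu(h_1))/(1+\Delta(h))=1-\nu(h)$, which is (iii).

Finally, (iv) is trivial if $\nu(h)\le p$. Otherwise, induction and (ii) give $\Pr_p[h=0]\ge(1-p)\nu(h_0)+p\,\nu(h_1)-p\ge\nu(h)-p$. ∎

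We also need the following standard fact on systematic sampling.

**Lemma 7.** *Let finitely many numbers $p_\ell\in[0,1]$ have sum at least an integer $q$. Then there is a random set that contains each $\ell$ with probability $p_\ell$ and always has at least $q$ elements.*

**Proof.** Place half-open intervals of lengths $p_\ell$ consecutively on the line. Select those that meet $z+\mathbb Z$, where $z$ is uniform in $[0,1)$. ∎

### 4.2. The structure of valid tables

A *table* on a finite nonempty set $\Omega$ is a family of functions $f_\ell:2^\Omega\to\{0,1\}$, one for each literal, such that $f_{\bar\ell}(X)=1-f_\ell(\Omega\setminus X)$. The functions need not be monotone. A *cover* is a family $(X_\ell)_{\ell\in R}$ of subsets of $\Omega$, where $R\subseteq L_i$ for some $i$, such that each element of $\Omega$ lies in at least $g$ of them. A table is *valid* if every cover has a member with $f_\ell(X_\ell)=1$.

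A set $W$ *forces* $\ell$ if $f_\ell(X)=1$ for all $X\supseteq W$. We note two facts.

- **(F1)** A set $W$ forcing $\ell$ meets every set forcing $\bar\ell$. Otherwise, $f_\ell(W)=f_{\bar\ell}(\Omega\setminus W)=1$.
- **(F2)** For a valid table, every cover has a member $X_\ell$ that forces $\ell$. Otherwise, we could enlarge each $X_\ell$ to a set on which $f_\ell$ is 0.

**Lemma 8.** *There are positive integers $K$ and $M$, depending only on $S$ and $g$, with the following property. Call a set small if it has at most $K$ elements. Every valid table has a literal $\ell$ and a set $H$ with $|H|\le KM$ such that $H$ contains a small set forcing $\ell$ and meets every small set forcing $\ell$.*

**Proof.** Put $\varepsilon=\eta(S)-g$. Choose $0<\lambda\le\min\{\varepsilon,1\}/(4k)$ such that $1/\lambda$ is an integer. Put $\zeta=\lambda/(3k)$ and $T=3k^2/\lambda^2$, and take $C$ from Lemma 1. Define

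$$K_0=0,\qquad K_{t+1}=K_t+2k\,2^{K_t}C/\lambda,\qquad K=K_T.$$

Choose $M>K$ with $(1-\lambda^K)^{M-K}<1/k$. Suppose that a valid table has no pair $(\ell,H)$ as in the lemma. We construct a cover that contradicts (F2).

*Step 1: three kinds of literals.* Call $\ell$ *light* if some small set forces it. In this case, there are $M$ pairwise disjoint small sets forcing $\ell$, where the empty set may be repeated. Indeed, given at least one and fewer than $M$ such sets, their union is not a suitable $H$. It therefore misses some small set forcing $\ell$, which we add.

By (F1) and $M>K$, the complement of a light literal is not light. We call it *heavy*. The remaining literals are *ordinary*, and they form complementary pairs.

From each ordinary pair choose one literal $\ell$. Let $h_\ell(X)=1$ if and only if $X$ forces $\ell$, and put $h_{\bar\ell}=h_\ell^*$. These functions are monotone. By (F1), every ordinary literal satisfies

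$$X\text{ forces }\ell\ \Longrightarrow\ h_\ell(X)=1.\tag{5}$$

For $\sigma\subseteq J\subseteq\Omega$, let $h_\ell[J,\sigma]$ be the function $X\mapsto h_\ell(\sigma\cup X)$ on the subsets of $\Omega\setminus J$.

*Step 2: an order and a weighting.* We define sets $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_T$. Given $J_t$, apply Lemma 1 to $h_\ell[J_t,\sigma]$ for every ordinary $\ell$, every $\sigma\subseteq J_t$, and every interval $[a\lambda,(a+1)\lambda]$ with $a\in\{1,\dots,1/\lambda-2\}$. Obtain $J_{t+1}$ by adding to $J_t$ all elements on which the resulting approximations depend. Then $|J_t|\le K_t\le K$.

Order $\Omega$ so that every $J_t$ is an initial segment. Put $\alpha_\ell=\nu(h_\ell)$ for ordinary literals, $\alpha_\ell=0$ for light ones, and $\alpha_\ell=1$ for heavy ones. This is a weighting by Lemma 6 (iii). Hence some row $i$ has $\sum_{\ell\in L_i}\alpha_\ell\ge g+\varepsilon$. Let $O$ and $Y$ be the sets of ordinary and heavy literals in $L_i$, and put $q=g-|Y|$, which may be nonpositive.

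*Step 3: a block in which little can be gained.* A *state* on an initial segment $J$ is a family $(\sigma_\ell)_{\ell\in O}$ of subsets of $J$ such that each element of $J$ lies in at least $q$ of them. Its *value* is $\sum_{\ell\in O}\nu(h_\ell[J,\sigma_\ell])$.

A state of value at least $q$ can be extended to the next element without decreasing its value. To see this, distribute that element by Lemma 7 with $p_\ell=\nu(h_\ell[J,\sigma_\ell])$. The expected value is unchanged by Lemma 6 (ii), so some outcome is suitable.

Let $\Gamma_t$ be the largest value of a state on $J_t$. We obtain

$$\max\{0,q+\varepsilon\}\le\Gamma_0\le\Gamma_1\le\dots\le\Gamma_T\le k.$$

Fix $t<T$ with $\Gamma_{t+1}\le\Gamma_t+k/T$. By the extension property and $\Gamma_t>q$,

$$\text{every state on an initial segment of $J_{t+1}$ has value at most }\Gamma_t+k/T.\tag{6}$$

Fix a state $(\sigma_\ell)$ on $J_t$ of value $\Gamma_t$, and put $\nu_\ell=\nu(h_\ell[J_t,\sigma_\ell])$.

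*Step 4: a random cover.* Call $\ell\in O$ *active* if $\nu_\ell\ge4\lambda$. For an active $\ell$, let $p_\ell$ be the number supplied by Lemma 1 in Step 2 for $h_\ell[J_t,\sigma_\ell]$ and $a=\lfloor\nu_\ell/\lambda\rfloor-3$. Then

$$\nu_\ell-4\lambda<p_\ell\le\nu_\ell-2\lambda.\tag{7}$$

For an inactive $\ell\in O$, put $p_\ell=0$. For $\ell\in Y$, put $p_\ell=1-\lambda$ and $\sigma_\ell=J_t$. We have

$$\sum_{\ell\in O\cup Y}p_\ell\ge\Gamma_t+|Y|-4\lambda k\ge g.$$

Independently for each $\omega\notin J_t$, use Lemma 7 with these probabilities to give $\omega$ to at least $g$ literals of $O\cup Y$. Let $X_\ell$ consist of $\sigma_\ell$ and the elements given to $\ell$. Then $(X_\ell)_{\ell\in O\cup Y}$ is always a cover. By the union bound, it suffices to show that each $X_\ell$ forces $\ell$ with probability less than $1/k$.

If $\ell\in O$ is inactive, then $X_\ell\subseteq J_t$ is small and does not force $\ell$.

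If $\ell$ is heavy, then at least $M-K$ pairwise disjoint small sets force $\bar\ell$ and avoid $J_t$. They miss $X_\ell$ independently, each with probability at least $\lambda^K$. By (F1), $X_\ell$ forces $\ell$ with probability at most $(1-\lambda^K)^{M-K}<1/k$.

*Step 5: the active literals.* Reveal the assignments of the elements of $J_{t+1}\setminus J_t$ in order. When the initial segment $J$ has been revealed, the sets $X_\ell\cap J$ $(\ell\in O)$ form a state. Write $V_\ell$ and $\Delta_\ell$ for the current values of $\nu$ and $\Delta$ at $h_\ell[J,X_\ell\cap J]$. Stop when $V_\ell<p_\ell+\lambda$ for some active $\ell$, or when $J=J_{t+1}$. Let $\mathcal E$ be the event that the first condition holds when we stop. Let $\Theta$ be the sum of $\Delta_\ell$ over all active literals and all performed steps, evaluated just before each step.

By Lemma 6 (ii), a step increases the value of the state in conditional expectation by

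$$\sum_{\ell\in O}(V_\ell-p_\ell)\Delta_\ell\ge\lambda\sum_{\ell\text{ active}}\Delta_\ell.$$

Hence (6) gives $\lambda\,\mathbb E[\Theta]\le k/T$. By Lemma 6 (i), a step changes $V_\ell$ by at most $\Delta_\ell$. Thus, by (7), $\mathcal E$ implies $\Theta>\lambda$. Markov's inequality yields

$$\Pr[\mathcal E]\le\frac{k}{T\lambda^2}=\frac1{3k}.$$

Fix an active $\ell$. Let $P$ be the conditional probability that $h_\ell(X_\ell)=1$, given the assignments of all elements of $J_{t+1}$. Outside $\mathcal E$, Lemma 6 (iv) gives $1-P\ge\lambda$. The approximation of $h_\ell[J_t,\sigma_\ell]$ chosen in Step 2 for $p_\ell$ is determined by these assignments, so

$$\mathbb E[P(1-P)]\le\mathbb E[\min\{P,1-P\}]\le\zeta.$$

By (5), the probability that $X_\ell$ forces $\ell$ is at most

$$\mathbb E[P]\le\Pr[\mathcal E]+\frac{\zeta}{\lambda}\le\frac2{3k}<\frac1k.$$

Some outcome is therefore a cover that contradicts (F2). ∎

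### 4.3. The reduction

We decode a table by the set $H$ of Lemma 8, following the use of small fixing sets in [14].

**Proof of Theorem 3.** Take $K$ and $M$ from Lemma 8. Consider an instance from Theorem 4 with $2k+1$ layers and soundness $1/(KM)^2$. Its label set $\Omega$ has constant size.

For each vertex $u$, each column $j$ of $S$ and each $X\subseteq\Omega$, introduce a 0–1 variable $z(u,j,X)$ of colour $j$. For each constraint $\pi$ from $u$ to $u'$, identify $z(u',j,X)$ with $z(u,j,\pi^{-1}(X))$. These identifications preserve colours. Put

$$f^u_{x_j}(X)=z(u,j,X),\qquad f^u_{\bar x_j}(X)=1-z(u,j,\Omega\setminus X).$$

For each vertex $u$ and each cover $(X_\ell)_{\ell\in R}$, impose the inequality

$$\sum_{\ell\in R}f^u_\ell(X_\ell)\ge1.\tag{8}$$

The system has polynomial size and is modelled on $S$. Its coefficients lie in $\{0,\pm1\}$, and its right-hand sides have absolute value at most $k$.

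Suppose that a labelling $\phi$ satisfies all constraints. Set $z(u,j,X)=1$ if and only if $\phi(u)\in X$. This respects the identifications and makes at least $g=r+1$ terms of each inequality (8) equal to 1. It is therefore an $r$-tolerant solution.

Conversely, suppose that the system has a solution. Then each $f^u$ is a valid table, and Lemma 8 gives a pair $(\ell_u,H_u)$ with $H_u\ne\emptyset$. Since there are only $2k$ literals, every chain contains a constraint $\pi$ from some $u$ to some $u'$ with $\ell_u=\ell_{u'}=:\ell$.

Let $W\subseteq H_u$ be a small set forcing $\ell$ in $f^u$. As $f^{u'}_\ell(X)=f^u_\ell(\pi^{-1}(X))$, the small set $\pi(W)$ forces $\ell$ in $f^{u'}$. Hence $\pi(H_u)\cap H_{u'}\ne\emptyset$. If each vertex $u$ receives an independent uniform label from $H_u$, then every chain is weakly satisfied with probability at least $1/(KM)^2$. Some labelling weakly satisfies at least this fraction of the chains, and Theorem 4 completes the proof. ∎

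**Proof of Theorem 1.** Part 1 is Theorem 2 with $s=0$. For part 2, apply Theorem 3 to a sign pattern $S$ of index $\gamma$. As in [17], we pad the resulting system with a block on $k$ new variables. This block has the $\{0,\pm1\}$ matrix of sign pattern $S$, and all its right-hand sides are $-k$. Its inequalities hold for every 0–1 vector, and the padded system has index exactly $\gamma$. ∎

**Proof of Corollary 1.** Run the algorithm of Theorem 2 with $r=\rho$ for $s=0,\dots,n$. Let $t$ be the largest $s$ for which it outputs a vector, or $-1$ if there is none. Then $t\le\tau(I)\le n$. If $t<n$, the run with $s=t+1$ shows that $\tau(I)\le t+\rho$.

For the lower bound, apply Theorem 3 with $r=\rho-1$, which is possible because $\rho<\eta(S)$. An estimate with error at most $\rho-1$ is nonnegative when an $r$-tolerant solution exists, and is negative when the system is infeasible. ∎

## 5. Discussion

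The index records only the direction in which each constraint is monotone in each variable. It is therefore defined for any system of constraints that are monotone in their literals. The following example shows that Theorem 2 does not extend to this generality unless P = NP. Already for disjunctions of linear inequalities, the hardness at $\eta=1$ reappears at $\eta=r+1$.

**Example 1.** Fix $r\ge1$. Take $r+1$ copies of a TVPI system $I$ on disjoint sets of variables. For each way of choosing one inequality from every copy, require that at least one chosen inequality holds. Each of these $m^{r+1}$ constraints is monotone in at most $2r+2$ literals, so the weighting $\alpha_\ell=1/2$ shows that the index is at most $r+1$.

If $I$ is feasible, then repeating a solution in all copies gives an $r$-tolerant solution, since $r$ changes leave one copy intact. Conversely, any solution satisfies some copy completely, since otherwise we could choose a violated inequality from each copy. As TVPI feasibility is NP-hard [17, 19], it is NP-hard to distinguish such systems with an $r$-tolerant solution from infeasible ones.

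Thus the middle class disappears because fault tolerance is combined with the additive form of an inequality. This combination is used in Lemma 2, where a term that a tolerant solution can afford to lose pays for rounding a smaller term to the end of its cell.
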